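# Differential LPV Synthesis with Free Scheduling: No Loss after a Nonconvex Lifting, Unbounded Loss on Convex State Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tracking controllers for nonlinear systems can be designed by embedding the differential dynamics in a Linear Parameter-Varying (LPV) model whose scheduling varies freely. The result depends on the realization, so one may hope that new coordinates, a lifting or a better storage function removes the conservatism. We show that this is false in discrete time if the state set must be convex. We construct six-state plants, with uniformly bounded Jacobians, that can track every trajectory with $\ell_2$-gain $5/n$, for $n=1,2,\dots$. Every freely scheduled LPV design for them has gain at least $1/\pi$. This holds in every realization with a convex state set, bounded derivatives and the same number of inputs, whatever its dimension and whatever storage function is used. We also show that convexity is the cause. For smooth plants with bounded, uniformly continuous Jacobians, any gain above the full-information optimum of the differential dynamics can be certified with constant quadratic storage, after lifting to a finite-dimensional open set that need not be convex.

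## I. Introduction

The LPV framework carries convex synthesis and performance shaping from linear to nonlinear systems [1]. For tracking, it is applied to the differential form of the plant, which describes variations along trajectories [2], [3]. Koelewijn, Tóth and Weiland [4] developed this approach in discrete time. They embed the differential form on a convex state set in an LPV model. They then synthesize a controller for all scheduling sequences with a constant storage matrix, and integrate it along a straight line. Control contraction metrics [5], [6] use the same differential form with state-dependent storage; see [7] for discrete-time analysis.

In fixed coordinates, both free scheduling and constant storage are known to be conservative. However, the coordinates are a design choice. One can add states, use a Koopman lifting [8], or apply a preliminary feedback, and such transformations can be powerful. They turn input-to-state stability into a finite energy gain [9], and contraction is closely related to the existence of linear liftings [10]. It is therefore natural to ask whether the LPV route becomes a general synthesis method once the realization is chosen well. To our knowledge, no lower bound on its conservatism that holds across all realizations has been published.

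This paper gives two results.

- **Convex state sets.** The loss is unbounded, already for plants of the form used in [4] with six states and linear dynamics (Theorem 2). The bound covers infinite-dimensional realizations, invertible input transformations, and all causal controllers with finite gain to the control input. It assumes free scheduling, bounded derivatives and no additional control inputs.
- **Open state sets.** For smooth plants with bounded, uniformly continuous Jacobians, and with full information, free scheduling and constant storage cost nothing after a suitable finite-dimensional lifting (Theorem 1).

The proof of Theorem 1 combines Willems' required supply [11], storage with finite memory as in Lee and Dullerud's work on switched systems [12], and Nash's embedding theorem [13]. The proof of Theorem 2 ends with a winding number, as do classical obstructions to continuous stabilization on noncontractible spaces [14]; see also [15]. Here all signal spaces are Euclidean, and the obstructing loop is produced by the LPV design's own control action. We force that action with a small, rapidly oscillating output, an idea borrowed from Nash's corrugations [16].

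Section II defines the models and designs that are compared. Section III proves the positive result and derives a consequence of convexity. Section IV uses that consequence to prove the unbounded loss, and Section V concludes.

### A. Notation

The Euclidean norm is $|\cdot|$ and the $\ell_2$ norm is $\|\cdot\|$. Stacked vectors are written with $\operatorname{col}$ and block diagonal matrices with $\operatorname{diag}$. Smooth means $C^\infty$. A subscript $+$ denotes the next time instant, and $\mathbb T=\mathbb R/2\pi\mathbb Z$.

## II. Problem Definition

Consider the plant

$$x_{k+1}=f(x_k,w_k,u_k),\qquad z_k=h(x_k,w_k,u_k),\tag{1}$$

with state $x_k\in\mathbb R^{n_x}$, disturbance $w_k\in\mathbb R^{n_w}$, control $u_k\in\mathbb R^{n_u}$ and performance output $z_k$. Throughout, $f$ and $h$ are smooth, their Jacobians are bounded and uniformly continuous, and $f(0,0,0)=0$. Controllers have full information, meaning that they measure both $x_k$ and $w_k$.

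We measure performance relative to a known target trajectory, as in the universal gain of [6].

**Definition 1 (Tracking controller).** A tracking controller with gain $\gamma$ is a causal map $(w,w^*,u^*)\mapsto u$ such that

$$\|z-z^*\|\le\gamma\|w-w^*\|$$

whenever $w-w^*\in\ell_2$. Here $z$ and $z^*$ are the responses to $(w,u)$ and $(w^*,u^*)$ from $x_0=0$.

Along a trajectory, the differential form of (1) is

$$\begin{aligned}\delta x_{k+1}&=A_k\delta x_k+B_{w,k}\delta w_k+B_{u,k}\delta u_k+\delta d_{k+1},\qquad \delta x_0=\delta d_0,\\ \delta z_k&=C_k\delta x_k+D_{w,k}\delta w_k+D_{u,k}\delta u_k.\end{aligned}\tag{2}$$

The matrices are the Jacobians at $(x_k,w_k,u_k)$. The extra input $\delta d$ serves only to express internal stability.

**Definition 2 (Optimal differential gain).** A differential controller assigns to every trajectory, with any initial state, a linear map $(\delta w,\delta d)\mapsto\delta u$. The value $\delta u_k$ may depend only on $x_0$ and $(w_j,u_j,\delta w_j,\delta d_j)_{j\le k}$. The controller has gain $\gamma$ if, for some $M$ and along all trajectories,

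$$\|\delta z\|\le\gamma\|\delta w\|+M\|\delta d\|,\qquad \|(\delta x,\delta u)\|\le M\|(\delta w,\delta d)\|.$$

The infimum of these gains is denoted by $\gamma_\delta$.

The next definition describes the realizations from which the designer may choose.

**Definition 3 (Model).** A model of (1) is a system

$$\xi_{k+1}=F(\xi_k,w_k,v_k),\quad z_k=H(\xi_k,w_k,v_k),\quad u_k=\alpha(\xi_k,w_k,v_k)$$

with $v_k\in\mathbb R^{n_u}$ and a fixed initial state $\xi_0\in\Xi$, such that:

1. The state set $\Xi$ is an open subset of a Banach space, and $F$ takes values in $\Xi$.
2. The maps $F$ and $H$ are $C^1$ with bounded derivatives.
3. The map $\alpha$ is continuous, and each $\alpha(\xi,w,\cdot)$ is a homeomorphism of $\mathbb R^{n_u}$.
4. For all sequences $(w,v)$, the output $z$ is the response of (1) to $(w,u)$ from $x_0=0$.

The model is *convex* if $\Xi$ is convex.

With scheduling variable $\rho=(\xi,w,v)\in\Xi\times\mathbb R^{n_w}\times\mathbb R^{n_u}$, the differential form of a model is the LPV system

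$$\begin{aligned}\delta\xi_{k+1}&=\mathcal A(\rho_k)\delta\xi_k+\mathcal B_w(\rho_k)\delta w_k+\mathcal B_v(\rho_k)\delta v_k,\qquad\delta\xi_0=0,\\ \delta z_k&=\mathcal C(\rho_k)\delta\xi_k+\mathcal D_w(\rho_k)\delta w_k+\mathcal D_v(\rho_k)\delta v_k.\end{aligned}\tag{3}$$

**Definition 4 (LPV design).** An LPV design with gain $\gamma$ is a rule that determines $\delta v_k$ from $(\rho_j,\delta w_j)_{j\le k}$ such that, for some $M$,

$$\|\delta z\|\le\gamma\|\delta w\|,\qquad\|\delta v\|\le M\|\delta w\|$$

for every $\delta w\in\ell_2$ and every sequence $\rho$. The scheduling is *free*: $\rho$ need not be a trajectory of the model.

*Remark 1.* Take any scheduling map $\psi$ and any set $\mathcal P$ containing its range. A uniformly stabilizing LPV controller with bounded matrices, valid for all sequences in $\mathcal P$, gives an LPV design. This includes the dynamic output-feedback controllers of [4]. Definition 4 makes no reference to a storage function, and its rule need not be linear or continuous. A lower bound for LPV designs therefore applies to every method of certifying them.

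The problem is to determine how close to $\gamma_\delta$ an LPV design can come when the model is also optimized.

## III. Effect of the Realization

### A. Overview

We proceed in three steps.

1. From a differential controller, we construct a model on which constant storage certifies nearly the same gain.
2. From an LPV design, we construct seminorms that measure the future cost of a state variation.
3. We show that, in a convex model, a closed curve of states that is small in these seminorms can be steered so that it remains closed and small.

### B. Lossless lifting

**Theorem 1 (No loss on open state sets).** *For every $\gamma>\gamma_\delta$, the plant (1) has a smooth model with $u=v$, whose state set is an open contractible subset of some $\mathbb R^N$, with the following property. There are $\lambda\in(0,1)$ and a smooth bounded $K$ such that $\delta u=K(\rho)\operatorname{col}(\delta\xi,\delta w)$ gives*

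$$|\delta\xi_+|^2+|\delta z|^2\le\lambda|\delta\xi|^2+\gamma^2|\delta w|^2\tag{4}$$

*for all $\rho$, $\delta\xi$ and $\delta w$. This feedback is an LPV design with gain $\gamma$, and (1) has a tracking controller with gain $\gamma$.*

*Proof.* Write $\nu_k=(w_k,u_k)$.

*Step 1: storage along trajectories.* Fix $\gamma_1\in(\gamma_\delta,\gamma)$ and a differential controller with gain below $\gamma_1$. Put

$$r_k=\operatorname{col}(\gamma_1\delta w_k,\ \delta d_k/\eta),\qquad\zeta_k=\operatorname{col}(\delta z_k,\ \eta\,\delta x_k,\ \eta\,\delta u_k).$$

For small $\eta>0$, the causal map $r\mapsto\zeta$ has norm below one along every trajectory. Let $S_k(\delta x)$ be the minimum of

$$\sum_{j<k}\big(|r_j|^2-|\zeta_j|^2\big)+|\delta d_k|^2/\eta^2$$

over all $(r_0,\dots,r_{k-1},\delta d_k)$ that give $\delta x_k=\delta x$.

The objective is a positive definite quadratic form, and the constraint map is linear and onto. Hence the minimizer is linear in $\delta x$, and $S_k(\delta x)=\delta x^\top W_k^{-1}\delta x$ for some $W_k\succ0$. Using $\delta d_k$ alone shows that $W_k\succeq\eta^2I$.

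Feeding the minimizer and $\delta w_k$ to the controller defines a linear law $\delta u_k=K_k\operatorname{col}(\delta x_k,\delta w_k)$. Extending the minimizer by one step gives

$$S_{k+1}(\delta x_{k+1})+|\zeta_k|^2\le S_k(\delta x_k)+\gamma_1^2|\delta w_k|^2+|\delta d_{k+1}|^2/\eta^2.\tag{5}$$

Let $E_k$ be the matrix mapping $\operatorname{col}(\delta x_k,\delta w_k,\delta u_k)$ to $\operatorname{col}(\delta x_{k+1}-\delta d_{k+1},\zeta_k)$, and set

$$Z_k=\begin{bmatrix}I\\K_k\end{bmatrix}\operatorname{diag}(W_k,\gamma_1^{-2}I)\begin{bmatrix}I\\K_k\end{bmatrix}^\top .$$

Inequality (5) says that a weighted closed-loop matrix is a contraction. Its transpose is then also a contraction, which reads

$$E_kZ_kE_k^\top+\operatorname{diag}(\eta^2I,0)\preceq\operatorname{diag}(W_{k+1},I).\tag{6}$$

Since $\zeta_k$ contains $\eta\,\delta x_k$ and $\eta\,\delta u_k$, (6) gives $W_k\preceq\eta^{-2}I$ and a uniform bound on $Z_k$. By causality, $W_k$ depends only on $(x_0,\nu_0,\dots,\nu_{k-1})$, and $Z_k$ only on $(x_0,\nu_0,\dots,\nu_k)$.

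*Step 2: smoothing.* Fix an integer $L\ge2\eta^{-4}$ and $\tau\in(0,\eta^2/2]$ with $(1+\tau)\gamma_1^2<\gamma^2$. Take smooth partitions of unity on the $x$-space and the $\nu$-space, subordinate to balls of a common small radius. For $k\le L$, replace $W_k$ and $Z_k$ by weighted averages of their values at the centers of these balls. The weights are products of partition functions, one for each argument.

The new matrices are smooth and obey the same bounds. Each $Z_k$ is still positive semidefinite, with leading block $\operatorname{diag}(W_k,\gamma_1^{-2}I)$.

The map $f$ is Lipschitz and the Jacobians are uniformly continuous. For $k<L$, the values of $E_k$ at the actual arguments and at the centers are therefore uniformly close. For a small enough radius, the averages satisfy (6) with $\tau I$ added to the right-hand side.

*Step 3: finite memory.* Realize (1) with the state

$$m=(x_{k-L},\nu_{k-L},\dots,\nu_{k-1})\in\mathbb R^p,$$

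initialized at zero. This state determines $x_{k-L},\dots,x_k$. Denote the update and output maps by $\hat f$ and $\hat h$. Define

$$W(m)=\frac1L\sum_{s=0}^{L-1}W_s(x_{k-s},\nu_{k-s},\dots,\nu_{k-1}),$$

and define $Z(m,\nu_k)$ by the same average of the $Z_s$.

The $L$ corresponding inequalities share the matrix $E$ evaluated at $(x_k,\nu_k)$. The matrices $W_{s+1}$ on their right-hand sides average to

$$W(m_+)+(W_L-W_0)/L\preceq W(m_+)+\tfrac12\eta^2I.$$

Consequently,

$$EZE^\top\preceq\operatorname{diag}\big(W(m_+),(1+\tau)I\big).$$

Let $Z_{11}=\operatorname{diag}(W(m),\gamma_1^{-2}I)$ be the leading block of $Z$, and put $\hat K=Z_{21}Z_{11}^{-1}$. This gain is smooth and bounded. By a Schur complement,

$$Z\succeq\begin{bmatrix}I\\\hat K\end{bmatrix}Z_{11}\begin{bmatrix}I\\\hat K\end{bmatrix}^\top.$$

Transposing back, the law $\delta u=\hat K\operatorname{col}(\delta x,\delta w)$ satisfies

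$$\delta x_+^\top W(m_+)^{-1}\delta x_++\frac{|\zeta|^2}{1+\tau}\le\delta x^\top W(m)^{-1}\delta x+\gamma_1^2|\delta w|^2.$$

A variation $\delta m$ determines $\delta x_{k-L},\dots,\delta x_k$. With $e_j=|\delta x_j|^2+|\delta\nu_j|^2$, define

$$g_m(\delta m)=(1+\tau)\,\delta x_k^\top W(m)^{-1}\delta x_k+\varepsilon\sum_{j=1}^L(L+1-j)\,e_{k-j}.$$

Choose $\varepsilon>0$ with $\varepsilon L<\eta^2$ and $(1+\tau)\gamma_1^2+\varepsilon L\le\gamma^2$. Then $g$ is a smooth Riemannian metric, uniformly equivalent to the Euclidean one. In one step, the last sum changes by $Le_k-\sum_{j=1}^Le_{k-j}$. Since $\sum_{j=1}^Le_{k-j}\ge|\delta m|^2$, there is $\lambda\in(0,1)$ with

$$g_{m_+}(\delta m_+)+|\delta z|^2\le\lambda^2g_m(\delta m)+\gamma^2|\delta w|^2.\tag{7}$$

*Step 4: embedding.* By Nash's theorem [13], every smooth Riemannian manifold has a smooth isometric immersion into some Euclidean space. Apply this to the metric $g-c^2|\cdot|^2$, with $c>0$ small, and append the coordinates $cm$. The result is a proper isometric embedding $\Phi:(\mathbb R^p,g)\to\mathbb R^N$.

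Let $\Xi$ be a tubular neighborhood of $\Phi(\mathbb R^p)$, and let $\Phi(R(\xi))$ be the foot of the normal through $\xi$. On $\Phi(\mathbb R^p)$, the derivative of $\Phi\circ R$ is an orthogonal projection. We may thus shrink the tube, with variable radius, until

$$g_{R(\xi)}\big(DR(\xi)\delta\xi\big)\le|\delta\xi|^2/\lambda\qquad\text{on }\Xi.$$

The tube is contractible. Define

$$F(\xi,\nu)=\Phi\big(\hat f(R(\xi),\nu)\big),\qquad H(\xi,\nu)=\hat h(R(\xi),\nu),\qquad\xi_0=\Phi(0).$$

This is a model with bounded derivatives. Let $K$ apply $\hat K$ at $m=R(\xi)$ to the variation $\delta m=DR(\xi)\delta\xi$. Then (7) gives (4). Summing (4) bounds $\|\delta z\|$ and $\|\delta\xi\|$, and hence $\|\delta u\|$, for every scheduling sequence.

*Step 5: tracking.* We integrate along a path that is carried forward in time, following [5], [17]. For $s\in[0,1]$, put $w_k(s)=w_k^*+s(w_k-w_k^*)$ and $\xi_0(s)=\xi_0$. Recursively solve

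$$\partial_su_k=K\big(\xi_k(s),w_k(s),u_k\big)\operatorname{col}(\partial_s\xi_k,\ w_k-w_k^*),\qquad u_k(0)=u_k^*,$$

and set $\xi_{k+1}(s)=F(\xi_k(s),w_k(s),u_k(s))$. Each right-hand side is smooth and bounded, so the solution exists on $[0,1]$. The controller applies $u_k(1)$, which is causal. The $s$-derivatives solve (3) in closed loop, so

$$\|z-z^*\|\le\int_0^1\|\partial_sz\|\,ds\le\gamma\|w-w^*\|.\qquad\blacksquare$$

*Remark 2.* Inequality (4) is the closed-loop bounded real inequality with a constant storage matrix, as used in [4]. Theorem 1 is a converse theorem and not an algorithm, since the lifting is built from a given differential controller. The dependence on $\rho$ is generally not affine.

### C. A consequence of convexity

Fix a model and an LPV design with constants $\gamma$ and $M$. Given $\gamma_1>\gamma$, choose $\eta>0$ with $\gamma^2+\eta M^2<\gamma_1^2$. Define $V_0=0$ and

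$$V_{j+1}(\Delta)=\sup_\rho\,\inf_{\delta v}\Big[\,|\mathcal C\Delta+\mathcal D_v\delta v|^2+\eta|\delta v|^2+V_j(\mathcal A\Delta+\mathcal B_v\delta v)\Big],\tag{8}$$

with all operators evaluated at $\rho$.

**Lemma 1 (Cost of a variation).** *Each $\sqrt{V_j}$ is a continuous seminorm. For every $\rho$ and every unit vector $\delta w$, there is $\delta v$ such that*

$$\eta|\delta v|^2+V_2\big(\mathcal B_w(\rho)\delta w+\mathcal B_v(\rho)\delta v\big)<\gamma_1^2.\tag{9}$$

*Proof.* By induction, the square root of the bracket in (8) is a seminorm in $(\Delta,\delta v)$. Partial minimization and taking a supremum preserve this property. The choice $\delta v=0$ bounds $\sqrt{V_{j+1}}$ by a multiple of the norm of $\Delta$, which gives finiteness and continuity.

For (9), take $\rho_0=\rho$ and apply $\delta w$ at time zero only. The design chooses $\delta v_0$, which determines $\delta\xi_1$. Choose $\rho_1$ within $\varepsilon$ of the supremum defining $V_2(\delta\xi_1)$. After the design has chosen $\delta v_1$, choose $\rho_2$ within $\varepsilon$ of the supremum defining $V_1(\delta\xi_2)$. These choices are allowed because the design is causal and the scheduling is free. They give

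$$\eta|\delta v_0|^2+V_2(\delta\xi_1)\le\|\delta z\|^2+\eta\|\delta v\|^2+2\varepsilon\le\gamma^2+\eta M^2+2\varepsilon.$$

Take $\varepsilon$ small. ∎

The design need not be continuous, but its choices can be replaced by smooth ones and then integrated.

**Lemma 2 (Integration).** *Let $c(\theta,s,v,\delta v)$ be continuous on $\mathbb T\times[0,\ell]\times\mathbb R^{n_u}\times\mathbb R^{n_u}$ and convex in $\delta v$. Suppose that $c\ge\eta|\delta v|^2$ and $\inf_{\delta v}c<r^2$ everywhere. Then there are $C^1$ curves $v(s)$, $s\in[0,\ell]$, depending continuously on $\theta$ and on an arbitrary initial value $v(0)$, such that $c(\theta,s,v(s),v'(s))<r^2$.*

*Proof.* At each $(\theta,s,v)$, choose $\delta v$ with $c<r^2$. The same choice works in a neighborhood. Patch these choices with a smooth partition of unity to obtain $\kappa(\theta,s,v)$. Convexity gives $c(\theta,s,v,\kappa)<r^2$, so $|\kappa|<r/\sqrt\eta$. The solutions of $v'=\kappa(\theta,s,v)$ exist on $[0,\ell]$ and have the required properties. ∎

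The next lemma is the only place where convexity of $\Xi$ is used.

**Lemma 3 (Closed curves stay closed and small).** *Let the model be convex, let $j\ge1$, and fix $\xi^\circ\in\Xi$ and $v^\circ\in\mathbb R^{n_u}$. Let $\xi:\mathbb T\to\Xi$ be continuous with $V_j(\xi(\theta)-\xi^\circ)<1$ for all $\theta$. Then there is a continuous $v:\mathbb T\to\mathbb R^{n_u}$ such that, for all $\theta$,*

$$\big|H(\xi(\theta),0,v(\theta))-H(\xi^\circ,0,v^\circ)\big|^2+V_{j-1}\big(F(\xi(\theta),0,v(\theta))-F(\xi^\circ,0,v^\circ)\big)<1.$$

*Proof.* Put $\Delta=\xi(\theta)-\xi^\circ$. By convexity, $\rho=(\xi^\circ+s\Delta,0,v)$ is a scheduling value for every $s\in[0,1]$. Apply Lemma 2, with $r=\ell=1$ and initial value $v^\circ$, to the bracket that defines $V_j(\Delta)$ at this $\rho$.

Along the resulting curves, the $s$-derivative of $(H,F)$ has seminorm $(|\cdot|^2+V_{j-1}(\cdot))^{1/2}$ below one. Integrate over $s$, and let $v(\theta)$ be the endpoint. ∎

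## IV. Example with Unbounded Loss

### A. The plant

Identify $\mathbb R^2$ with $\mathbb C$ and let $w_k,u_k\in\mathbb C$. Fix two smooth functions:

- $\chi:\mathbb R\to[0,1]$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$, with $|\chi'|\le3/2$;
- $q:\mathbb C\to\mathbb C$, with $q(u)=u/|u|$ for $1/2\le|u|\le3/2$ and $q(u)=0$ for $|u|\ge2$.

For $w\ne0$, put

$$\hat w=w/|w|,\qquad\sigma=(u-\hat w)/\sqrt{\hat w}.$$

The number $\sigma$ is defined up to sign. For an integer $n\ge1$, define

$$G_1(w,u)=\frac1n\,\chi(2|w|-1)\,\chi(5-20|\sigma|)\begin{bmatrix}\cos(20\pi n\operatorname{Re}\sigma)\\ \cos(20\pi n\operatorname{Im}\sigma)\end{bmatrix},$$

$$G_2(p,u)=\chi(\operatorname{Im}u-3)\,q(p)\,e^{-i\operatorname{Re}u},$$

with $G_1(0,u)=0$. The cosine is even, so $G_1$ is well defined and smooth.

The plant $P_n$ is a shift register followed by a static map:

$$x_k=\operatorname{col}(w_{k-1},u_{k-1},u_{k-2}),\qquad z_k=\operatorname{col}\big(G_1(w_{k-1},u_{k-1}),\ G_2(u_{k-2},u_{k-1})\big).\tag{10}$$

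It has six real states, and its dynamics are linear, nilpotent and independent of $n$. The Jacobian of its output map is bounded independently of $n$. Its second derivatives are bounded for each $n$, so the assumptions on (1) hold. With measured output $y=\operatorname{col}(x,w)$, it is a generalized plant of the form considered in [4].

The two outputs have separate roles. When $w$ travels around the unit circle, $G_1$ makes a nearby $u$ travel around the origin as well. At the next instant, $G_2$ requires the real part of the control to cancel the phase of that earlier input.

### B. The gap

**Theorem 2 (Unbounded loss on convex state sets).** *For every $n\ge1$, the plant $P_n$ has the following properties.*

1. *Its optimal differential gain satisfies $\gamma_\delta<5/n$. Hence it has a tracking controller with gain $5/n$, and an LPV design with that gain and constant storage on an open contractible state set.*
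2. *Every LPV design for every convex model of $P_n$ has gain at least $1/\pi$.*

*Proof of 1.* Define

$$a_k=\chi(4|w_k|-1)\,\chi(2-4|\sigma_k|),\qquad \mu_k=\frac i2\,a_k\,(u_k+\hat w_k)\operatorname{Im}\frac{\delta w_k}{w_k},\qquad\varphi_k=\operatorname{Im}\frac{\mu_k}{u_k}.$$

Here $a_k=0$ if $w_k=0$, and $\mu_k=\varphi_k=0$ wherever $a_k=0$. Where $a_k\ne0$, we have $|w_k|>1/4$ and $1/2<|u_k|<3/2$. Thus $|\mu_k|\le5|\delta w_k|$ and $|\varphi_k|\le10|\delta w_k|$. Use the differential controller

$$\delta u_k=\mu_k+\chi(\operatorname{Im}u_k-2)\,\varphi_{k-1},\qquad\varphi_{-1}=0.$$

The dynamics are nilpotent and the Jacobians are bounded, so the bounds involving $M$ in Definition 2 hold. It remains to estimate $\delta z$ when $\delta d=0$.

On the support of $G_1$, we have $a_k=1$ and $\delta u_k=\mu_k$. Write $\omega=\operatorname{Im}(\delta w_k/w_k)$. Then $\delta\hat w_k=i\omega\hat w_k$, so

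$$\delta(u_k-\hat w_k)=\tfrac i2\,\omega\,(u_k-\hat w_k),\qquad\text{and hence}\qquad\delta\sigma_k=0.$$

Only the factor $\chi(2|w_k|-1)$ varies, which gives $|\delta G_1|\le3\sqrt2\,|\delta w_k|/n$. Outside the support, $\delta G_1=0$.

Next, we claim that

$$\delta q(u_k)=i\varphi_k\,q(u_k).\tag{11}$$

There are three cases.

- If $a_k\ne0$, then $\delta u_k=\mu_k$, and $q(u)=u/|u|$ near $u_k$.
- If $\operatorname{Im}u_k>2$, then $q$ vanishes near $u_k$.
- Otherwise, $\delta u_k=0$ and $\varphi_k=0$.

In each case (11) holds.

If $\operatorname{Im}u_k\ge3$, then $\delta u_k=\varphi_{k-1}$ is real. By (11), the two phase variations in $G_2(u_{k-1},u_k)$ cancel. If $\operatorname{Im}u_k<3$, then $G_2$ vanishes locally. Thus $\delta G_2=0$ in both cases, and

$$\gamma_\delta\le3\sqrt2/n<5/n.$$

The remaining claims follow from Theorem 1. ∎

*Proof of 2.* Suppose that a convex model has an LPV design with gain $\gamma<1/\pi$. Choose $\gamma_1\in(\gamma,1/\pi)$ and construct $V_j$ as in Section III-C.

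*Step 1: a short curve of reachable states.* Let $w_0=e^{is}$, $s\in[0,2\pi]$. Apply Lemma 2 to the left-hand side of (9), with $\rho=(\xi_0,e^{is},v)$ and $\delta w=ie^{is}$. For each initial value, this gives a curve $v_0(s)$ such that

$$\xi_1(s)=F(\xi_0,e^{is},v_0(s))\qquad\text{satisfies}\qquad V_2(\xi_1'(s))<\gamma_1^2.\tag{12}$$

Let $u_0(s)=\alpha(\xi_0,e^{is},v_0(s))$.

The plant has no direct feedthrough, so $H(\xi_1(s),0,v)$ equals the plant output $z_1$ for every $v$. Hence $\mathcal D_v=0$ at $(\xi_1(s),0,0)$. Evaluating (8) at that point gives

$$|\partial_sz_1|^2\le V_2(\xi_1'(s))<\gamma_1^2.$$

In particular, the curve $s\mapsto G_1(e^{is},u_0(s))$ has length less than $2\pi\gamma_1<2$.

*Step 2: the control must follow the disturbance.* Take the continuous branch

$$\sigma(s)=e^{-is/2}\big(u_0(s)-e^{is}\big).$$

For $|b|\le1/10$, choose $v_0(0)$ so that $\sigma(0)=b$. The whole curve depends continuously on $b$, because $\alpha(\xi_0,1,\cdot)$ is a homeomorphism.

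Suppose that $\operatorname{Re}\sigma$ or $\operatorname{Im}\sigma$ moves a distance $1/20$ from its initial value, and consider the first $s$ at which this happens. Up to that point,

$$|\sigma|\le\tfrac1{10}+\tfrac{\sqrt2}{20}<\tfrac15,$$

so both cutoff factors in $G_1$ equal one. The argument of one cosine has crossed an interval of length $\pi n$. On such an interval the cosine has total variation $2n$, so $G_1$ has traveled a length of at least $2$. This contradicts Step 1. Therefore

$$|\sigma(s)-b|<1/10\qquad\text{for all }s\in[0,2\pi].\tag{13}$$

*Step 3: one of the curves closes.* By (13), the continuous map $b\mapsto(b-\sigma(2\pi))/2$ sends the disc $|b|\le1/10$ into itself. Brouwer's theorem gives a fixed point, at which $\sigma(2\pi)=-b$. For this $b$,

$$u_0(2\pi)=1+e^{i\pi}\sigma(2\pi)=1+b=u_0(0).$$

Injectivity of $\alpha(\xi_0,1,\cdot)$ gives $v_0(2\pi)=v_0(0)$. Hence $u_0$ and $\xi_1$ are continuous functions of $\theta\in\mathbb T$.

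Since $|u_0(\theta)-e^{i\theta}|<1/5$, the curve $q(u_0(\theta))$ has modulus one and winding number one. Integrating (12) along the shorter arc from $0$ to $\theta$ gives

$$V_2\big(\xi_1(\theta)-\xi_1(0)\big)\le(\pi\gamma_1)^2<1.$$

*Step 4: the winding number cannot be removed.* Choose $v^\circ$ with $\alpha(\xi_1(0),0,v^\circ)=4i$. Apply Lemma 3 with $j=2$ and $\xi^\circ=\xi_1(0)$. It gives a continuous $v_1:\mathbb T\to\mathbb C$ such that the states

$$\xi_2(\theta)=F(\xi_1(\theta),0,v_1(\theta)),\qquad\xi_2^\circ=F(\xi_1(0),0,v^\circ)$$

satisfy $V_1(\xi_2(\theta)-\xi_2^\circ)<1$.

Apply Lemma 3 again, with $j=1$, to these states and any reference input. The resulting outputs at time two differ from the reference output by less than one. All these states are reachable, so the outputs are those of (10), whatever input is applied at time two. With $u_1(\theta)=\alpha(\xi_1(\theta),0,v_1(\theta))$, the $G_2$ component gives

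$$\Big|\,\chi\big(\operatorname{Im}u_1(\theta)-3\big)\,q(u_0(\theta))\,e^{-i\operatorname{Re}u_1(\theta)}-q(u_0(0))\Big|<1\qquad(\theta\in\mathbb T).\tag{14}$$

Since $|q(u_0(0))|=1$, the product in (14) stays in an open disc that excludes the origin. It therefore never vanishes and has winding number zero.

Now consider its three factors. The first is positive, so its winding number is zero. The third also has winding number zero, because $\operatorname{Re}u_1$ is a continuous real function on $\mathbb T$. The second has winding number one by Step 3. The product thus has winding number one, a contradiction. ∎

*Remark 3.* In the realization (10), the choice $\delta u=0$ is an LPV design whose gain is bounded independently of $n$. No convex model can therefore improve on the open-loop bound by more than a fixed factor, although the achievable tracking gain tends to zero. The model supplied by Theorem 1 meets every requirement of part 2 except convexity.

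## V. Conclusion

We have determined whether a change of realization can remove the conservatism of freely scheduled differential LPV synthesis. On convex state sets it cannot: the loss is unbounded for plants of fixed order, regardless of the lifting, the invertible input transformation or the storage function. If the state set only has to be open, then with full information a finite-dimensional lifting and constant storage approach the optimal differential gain. The straight-line integration of [4] is then replaced by integration along a stored path.

The lower bound does not cover designs that restrict the scheduling sequences or add control inputs. It also leaves open whether a differentially stabilizable plant can fail to be LPV stabilizable in every convex model.

## References

[1] R. Tóth, *Modeling and Identification of Linear Parameter-Varying Systems*. Springer, 2010.

[2] G. Scorletti, V. Fromion and S. de Hillerin, "Toward nonlinear tracking and rejection using LPV control," *IFAC Workshop on Linear Parameter Varying Systems*, 2015.

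[3] P. J. W. Koelewijn, R. Tóth, H. Nijmeijer and S. Weiland, "Nonlinear tracking and rejection using linear parameter-varying control," arXiv:2104.09938.

[4] P. J. W. Koelewijn, R. Tóth and S. Weiland, "Incremental dissipativity based control of discrete-time nonlinear systems via the LPV framework," arXiv:2110.00290.

[5] I. R. Manchester and J.-J. E. Slotine, "Control contraction metrics: Convex and intrinsic criteria for nonlinear feedback design," *IEEE Trans. Automatic Control*, 2017.

[6] I. R. Manchester and J.-J. E. Slotine, "Robust control contraction metrics: A convex approach to nonlinear state-feedback $H^\infty$ control," *IEEE Control Systems Letters*, 2018.

[7] P. J. W. Koelewijn, S. Weiland and R. Tóth, "Convex equilibrium-free stability and performance analysis of discrete-time nonlinear systems," arXiv:2402.09870.

[8] L. C. Iacob, R. Tóth and M. Schoukens, "Koopman form of nonlinear systems with inputs," *Automatica*, 2024.

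[9] L. Grüne, E. D. Sontag and F. R. Wirth, "Asymptotic stability equals exponential stability, and ISS equals finite energy gain—if you twist your eyes," *Systems & Control Letters*, 1999.

[10] B. Yi and I. R. Manchester, "On the equivalence of contraction and Koopman approaches for nonlinear stability and control," *IEEE Trans. Automatic Control*, 2024.

[11] J. C. Willems, "Dissipative dynamical systems, Part I: General theory," *Archive for Rational Mechanics and Analysis*, 1972.

[12] J.-W. Lee and G. E. Dullerud, "Optimal disturbance attenuation for discrete-time switched and Markovian jump linear systems," *SIAM J. Control and Optimization*, 2006.

[13] J. Nash, "The imbedding problem for Riemannian manifolds," *Annals of Mathematics*, 1956.

[14] S. P. Bhat and D. S. Bernstein, "A topological obstruction to continuous global stabilization of rotational motion and the unwinding phenomenon," *Systems & Control Letters*, 2000.

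[15] M.-A. Belabbas and J. Ko, "Dynamic global feedback stabilization: Why do the twist?" arXiv:2404.18380.

[16] J. Nash, "$C^1$ isometric imbeddings," *Annals of Mathematics*, 1954.

[17] R. Wang and I. R. Manchester, "Continuous-time dynamic realization for nonlinear stabilization via control contraction metrics," *American Control Conference*, 2020.
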